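# TopoSelect: Twin Minors Determine the Cost of Topology-Driven Camera Grouping

Claude

*Autonomous unpublished manuscript*

## Abstract

Video analytics systems accelerate visual model selection by grouping cameras along their network. We ask which networks make this possible. Suppose that every unknown group is connected in a known graph on $N$ cameras. The answer is given by the *twin number* $\tau$: the largest number of disjoint twin pairs that a partition into two connected parts separates in a minor of the graph. We prove that every connected graph has between $2^\tau$ and $N^{O(\tau\log^6(2\tau))}$ ordered partitions into two connected parts. Consequently, for fixed model parameters, the minimax regret over $T$ rounds is $\tilde\Theta(\min\{T,\sqrt{\tau T}\})$ on **every** network. The upper bound needs no separation between groups, feature diversity, or uniform camera arrivals.

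## 1 Introduction

The best visual model for a camera depends on its perspective, and learning it separately for each camera is expensive. AxiomVision [1] therefore pools feedback within groups, represented as connected components of a graph, and motivates this design by the topology of the camera network. Its analyzed algorithm, however, starts from the complete graph, and its proof pays a start-up cost linear in $N$. This leaves a natural question:

> If the groups are connected in the camera network, how much does that network reduce the cost of learning?

The **first challenge** is to *identify the right property of the network*. Degree, planarity and treewidth do not decide the matter. A grid with two rows turns out to be easy, while a grid with three rows is as hard as the complete graph.

The **second challenge** is that *connectivity is global*. Two valid groupings may differ by a long chain of reassignments in which no short part is valid alone. A bound on local changes therefore gives no evident bound on the number of groupings.

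The **third challenge** is *quantitative*. Matching regret bounds on each network require a nearly linear estimate, which Ramsey-type structure theorems do not supply.

Our contributions are as follows.

**C1, A Counting Theorem.** The logarithm of the number of connected bipartitions equals $\tau$ up to polylogarithmic factors. This is our main result.

**C2, Minimax Regret on Every Network.** An algorithm, *TopoSelect*, has regret $\tilde O(\sqrt{\tau T})$, and a lower bound matches it on each network.

**C3, Two Obstructions.** In a minor-closed class, topology removes the polynomial dependence on $N$ exactly when some $K_{2,k}$ and some crossed ladder are excluded.

## 2 Background and Motivation

### 2.1 Related Work

Clustering of bandits began with Gentile et al. [2] and was extended to cascades by Li and Zhang [3]. Li et al. [4] weakened the assumptions, but their clustering cost remains linear in the number of users. Another line of work assumes that parameters are smooth with respect to a graph Laplacian [5, 6]. We assume only connectivity, so arbitrarily many edges may join different groups.

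Kranakis et al. [7] related the VC dimension of *single* connected sets to spanning trees with many leaves. We treat sets whose complement is connected too. Aprile et al. [9] control traces of such sets under an excluded rooted $K_{2,k}$ minor. Ding [8] describes graphs without a large $K_{2,k}$ minor, with Ramsey-type bounds. To our knowledge, no earlier result determines the logarithm of the number of these sets within polylogarithmic factors on all graphs.

Several ingredients are borrowed. Our graph on boundary vertices follows [8, Lemma 3.1]. Our switches are the obstruction to unique linkages of order two [10], and our decoding is a zero-forcing argument [11]. The Aharoni–Berger theorem was used to find matroid bases that are matchings in [12]. The exploration rule adapts the log-determinant barrier of [13].

### 2.2 Motivating Examples

**Two Rows.** In the $2\times k$ grid, two complementary connected sets are arcs of the outer cycle. There are only $O(k^2)$ choices.

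**Three Rows.** In the $3\times k$ grid, put the top and bottom rows in different groups. Each middle camera can join either, giving $2^k$ choices. The cause is a $K_{2,k}$ minor.

**Crossed Ladder.** The graph $\mathrm{CL}_k$ consists of pairs $\{u_i,v_i\}$, $i\le k$, with all four edges between consecutive pairs. It has no $K_{2,5}$ minor, being a subgraph of a type-I graph of [8]. Yet choosing one vertex from each pair gives $2^k$ connected bipartitions. Hence $K_{2,k}$ minors alone cannot answer our question.

## 3 Model and Problem Formulation

### 3.1 System Model

**Connected Groups.** The cameras are the vertices of a known connected graph $U$, with $N\ge2$. They form at most $g$ unknown groups, each connected in $U$. Camera $n$ has a perspective weight $\theta_n$ in the unit ball of $\mathbb R^d$, constant on its group.

**Payoff Feedback.** A finite catalog of at least $K$ models has known features $\|x_m\|\le1$. The known link $\mu:[-1,1]\to[0,1]$ satisfies $0<m_\mu\le\mu'\le L$. In round $t$, an arbitrary camera $n_t$ arrives. The agent lists $K$ distinct models and observes their outcomes up to the first success. Outcomes are independent, with success probabilities $\mu(x_m^\top\theta_{n_t})$. As in [1], a list $S$ has expected payoff
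$$R(S,\theta)=1-\prod_{m\in S}\bigl(1-\mu(x_m^\top\theta)\bigr).$$

**Twin Number.** A *bond* is an ordered partition $(A,B)$ of the vertices into two nonempty connected sets. Let $b(U)$ count the bonds. Two vertices are *twins* if they have the same neighbors apart from each other. Define $\tau=\tau(U)$ as the largest $k$ such that some connected minor of $U$ has a bond separating $k$ disjoint pairs of twins. A single edge shows that $\tau\ge1$.

### 3.2 Problem Formulation

The regret is
$$Reg(T)=\mathbb E\sum_{t\le T}\Bigl[\max_S R(S,\theta_{n_t})-R(S_t,\theta_{n_t})\Bigr].$$
Let $Reg^*(U,T)$ be its minimax value over catalogs, groups, weights and arrival sequences. We seek its dependence on $U$ and $T$.

## 4 Continual Learning of *TopoSelect*

### 4.1 Algorithm Design

**Candidate Groupings.** Fix a $1/T$-net of the unit ball with at most $(3T)^d$ points. Let $\mathcal H$ contain every map from cameras to the net that is constant on the parts of some partition into at most $g$ connected sets. Put
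$$\Lambda=1+\ln|\mathcal H|,\qquad \eta=\frac{KL}{m_\mu}\sqrt{\frac{\Lambda}{2dT}}.$$
All matrices below act on the span of the features.

**Algorithm 1.** Start with equal weights on $\mathcal H$. In round $t$:

1. Let $\hat\theta_t$ be the weighted mean of $f(n_t)$ over $f\in\mathcal H$.
2. Choose a distribution $\nu_t$ on $K$-sets maximizing
$$\mathbb E_{S\sim\nu}R(S,\hat\theta_t)+\eta\ln\det V_\nu,\qquad V_\nu=\mathbb E_{S\sim\nu}\sum_{m\in S}x_mx_m^\top.$$
3. Draw $S_t\sim\nu_t$ and run it in uniformly random order. Let $x_t$ and $r_t$ be the feature and outcome of its first model.
4. Multiply the weight of $f$ by $\exp(-m_\mu\ell_t(x_t^\top f(n_t)))$, where $\ell_t(z)=\int_0^z\mu(s)\,ds-r_tz$.

### 4.2 Performance Analysis

**Theorem 1 (Number of Bonds).** *There is an absolute constant $C$ such that every connected graph on $N\ge2$ vertices satisfies*
$$2^\tau\le b(U)\le N^{C\tau\log^6(2\tau)}.$$

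**Theorem 2 (Minimax Regret).** *TopoSelect satisfies*
$$Reg(T)=O\left(\frac{KL}{m_\mu}\sqrt{gdT\bigl(d\ln(3T)+\ln b(U)\bigr)}\right).$$
*For fixed $d,K,\mu$ and $g\ge2$, there are constants $c,c'>0$ such that, for every $U$ and $T$,*
$$c\min\{T,\sqrt{\tau T}\}\le Reg^*(U,T)\le\min\Bigl\{T,\ c'\log^3(2\tau)\sqrt{\tau T\ln(NT)}\Bigr\}.$$

**Corollary 3 (Two Obstructions).** *If $U$ has neither $K_{2,k}$ nor $\mathrm{CL}_k$ as a minor, where $k\ge2$, then $b(U)\le N^{O(k^4\log^6k)}$.*

**Remark:** A minor-closed class thus either has regret $O(\sqrt{T\ln(NT)})$ throughout, or contains arbitrarily large networks with $\tau=\Omega(N)$. Theorem 1 also applies to node classification with two connected classes. By Lemma 1 below and the halving algorithm, both the VC dimension and the optimal mistake bound lie between $\tau$ and $O(\tau\log^6(2\tau)\log N)$.

**Proof Sketch:** We encode each bond by $\tilde O(\tau)$ vertices. Its boundary splits into $O(\tau)$ paths. Suppose that many places on these paths branch toward several opposite paths, on both sides of the bond. We then reroute the two groups simultaneously by a matroid exchange and obtain a $K_{2,k}$ minor that is too large. Hence a few more cuts remove all such places and make the remaining adjacencies monotone. The resulting paths are determined by their endpoints. Complete proofs are in Appendices A and B.

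## 5 Performance Evaluation

Our evaluation is analytic.

### 5.1 Representative Topologies

| Network | $\tau$ | Minimax regret for $T\ge\tau$ |
|---|---|---|
| Outerplanar, including trees, rings and two-row grids | at most $3$ | $\tilde\Theta(\sqrt T)$ |
| $k$ corridors of any length joining two junctions | $\Theta(k)$ | $\tilde\Theta(\sqrt{kT})$ |
| Three-row grid, crossed ladder, complete graph | $\Theta(N)$ | $\tilde\Theta(\sqrt{NT})$ |

The first two upper bounds on $\tau$ follow from Lemma 1, since no bond alternates on four vertices along an outer cycle or a corridor. The lower bounds come from $K_{2,k}$ minors and the twin pairs of $\mathrm{CL}_k$.

### 5.2 Benchmarking against State-of-the-Art

The proof in [1] has an additive term at least linear in $N$. The bound in [4] is $\tilde O(Nd/(\gamma^2\lambda)+d\sqrt{gT})$ for linear payoffs, with separation $\gamma$, diversity $\lambda$ and uniform arrivals. Neither is informative for $T\le N$. For fixed model parameters, ours is informative once $T$ exceeds $\tau$ by logarithmic factors, and this threshold is optimal.

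Those earlier bounds need no topology, and can be smaller when $\gamma$ is fixed and $T$ is very large. Our lower bound uses nonuniform arrivals and a small separation. We do not claim optimal dependence on $d$, $g$ or $K$. TopoSelect maintains $N^{\tilde O(g\tau)}(3T)^{gd}$ weights, so its guarantee is statistical rather than computational.

## 6 Conclusion

The value of a camera network for grouping is determined, up to logarithms, by twin pairs in its minors. Although connectivity is a global constraint, independent local swaps account for the logarithm of the number of bonds to this accuracy. Whether $b(U)\le N^{O(\tau)}$ always holds remains open.

# Appendix

## A Proof of Theorem 1

### A.1 Tools and the Lower Bound

We use three published results.

**(T1)** [14] Consider finitely many sets, each the union of an interval on one line and an interval on a second, disjoint line. If at most $k$ of them are pairwise disjoint, then $2k$ points meet them all.

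**(T2)** [15] Let $F_1,F_2$ be edge-disjoint spanning trees of a multigraph. Every two-coloring of $F_1$ extends to $F_1\cup F_2$ so that both color classes are spanning trees.

**(T3)** Let $M$ be a matroid and $J$ a graph on its ground set. Suppose that the complement of every flat $F$ contains $\operatorname{rk}M-\operatorname{rk}F$ elements at pairwise distance at least three in $J$. Then some base of $M$ is independent in $J$. This is [16, Theorem 4.5] combined with the Aharoni–Haxell independence-domination bound, as stated in [17, Proposition 3.8].

**Lemma 1.** *There are $\tau$ cameras on which bonds induce all $2^\tau$ assignments of sides.*

*Proof.* Take a minor and a bond attaining $\tau$. Transposing twins is an automorphism, so swapping any subset of the pairs gives a bond of the minor. Extend the branch sets to a partition of $U$ into connected sets. All these bonds then lift to $U$. Choose one camera in the branch set of one twin from each pair. ∎

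This proves $b(U)\ge2^\tau$.

Two disjoint sets *touch* if an edge joins them. Put $\kappa=2\tau$. Since $K_{2,k}$ has a bond separating $\lfloor k/2\rfloor+1$ twin pairs, the following holds in every minor of $U$:

**(∗)** If $X_0,X_1$ are disjoint connected sets, at most $\kappa$ pairwise disjoint connected sets touch both.

### A.2 Frames

Fix a bond $(A,B)$. Call its cross edges *contacts*, and let $\partial A,\partial B$ be their endpoints. The components of $U-\partial A-\partial B$ are *interior components*. Each has all its neighbors on one side. Define two graphs on $\partial A\cup\partial B$:

- $H$ replaces each interior component by a clique on its neighbors.
- $\Gamma$ contracts each interior component into one of its neighbors.

Then $\Gamma$ is a minor of $U$ and a subgraph of $H$. Both graphs have the same contacts, and both boundary sets are connected in $\Gamma$.

Take a spanning tree $F$ of $H[\partial A]$ with the most leaves. If it has at least three vertices, its nonleaves and their adjacent interior components form a connected set in $U$ touching every leaf. So does $B$. By (∗), $F$ has at most $\kappa$ leaves.

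*Mark* every vertex within $F$-distance two of a vertex whose $F$-degree is not two. There are $O(\kappa)$ marks, and the unmarked vertices form $O(\kappa)$ paths, called *windows*.

An unmarked vertex $x$ has no edge $xy$ in $H[\partial A]$ outside $F$. Otherwise, let $x,x_1,x_2$ begin the $F$-path to $y$, and replace $x_1x_2$ by $xy$. If $y=x_2$, this creates one leaf and destroys none. If not, it creates two and destroys at most one. Both contradict maximality.

Do the same on $\partial B$. A *frame* is this system $\mathcal F_0$ of marks and windows, or one obtained by marking more vertices. Its *pieces* are its marks and windows, and its *size* is their number. A new mark increases the size by at most two. Every frame has two properties.

**(P1)** In $H$, an edge between unmarked vertices is a window edge or a contact.

**(P2)** Window edges belong to $\Gamma$. The windows lift to disjoint paths of $U$, on their own sides, avoiding the marks.

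For (P2), an interior component realizing a window edge has no third neighbor, since that would create a triangle in $F$.

Choose spanning trees $T_A,T_B$ of $\Gamma[\partial A],\Gamma[\partial B]$ containing all initial window edges, rooted at initial marks. Every unmarked vertex has at most one child.

A *box* is a pair $(\alpha,\beta)$ of subpaths of an $A$-window and a $B$-window. Lay out the windows of each side on a line. By (T1), a family with at most $k$ vertex-disjoint boxes can be hit by $2k$ new marks.

### A.3 Rerouting One Path

A *link* of a word is a pair of consecutive positions, viewed as an edge between their letters.

**Lemma 2.** *A word of length $n>42h$ over at most $h$ letters has a subsequence $\sigma$ of length at least $n-42h$ with the following property. Some pairwise disjoint links of $\sigma$, avoiding its first position, form a spanning tree on its letters.*

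*Proof.* A partition of the letters *splits* a link if it separates the link's two letters. Choose a subsequence $\sigma$ and a partition $\pi$ of the alphabet maximizing
$$|\sigma|/3+14|\pi|-\#\{\text{links of }\sigma\text{ split by }\pi\}.$$
Comparison with the whole word and the one-class partition gives $|\sigma|\ge n-42h+42$. Every maximal run within a $\pi$-class has length at least three. Indeed, deleting a shorter run loses at most $2/3$ and saves a split link.

We claim that every partition $\rho$ of the letters of $\sigma$ into $r$ classes splits $r-1$ links whose indices differ pairwise by at least three, none being the first link.

Call a $\rho$-class *dirty* if it meets a $\pi$-class that also meets another $\rho$-class, and *clean* otherwise. Let there be $r_1$ dirty and $r_0$ clean classes. Refining $\pi$ by $\rho$ adds at least $r_1/2$ classes; absent letters may stay in any part of their old class. By maximality, at least $7r_1$ links are split by $\rho$ but not by $\pi$. Both letters of each such link are dirty.

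Cut $\sigma$ into maximal stretches that lie in one clean class or are entirely dirty. Each stretch is a union of $\pi$-runs, so it has length at least three. If there are $s$ dirty stretches, the links between stretches give at least $r_0+s-1$ suitable links. This suffices when $s\ge r_1$.

Otherwise, discard the first two and last two links inside each dirty stretch. At least $3r_1$ of the $7r_1$ links remain. Taking every third gives $r_1$ further suitable links, which proves the claim.

Now take the graphic matroid of the nonloop links other than the first. The claim shows that these links connect all letters of $\sigma$. Applied to the components of a flat, it also verifies (T3), where links are adjacent in $J$ when they share a position. The resulting base is the required tree. ∎

**Lemma 3.** *Let a connected set $Y$ be partitioned into $h\ge2$ connected cells, one of them $Z$. Let a path $P$, disjoint from $Y$, contain $n$ disjoint subpaths, called segments, each touching at least two cells. Then $Y\cup P$ contains disjoint connected sets $X_0\supseteq Z$ and $X_1$, with $X_1$ containing the first vertex of $P$, such that at least*
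$$\frac{n}{6\lceil\log_2h\rceil}-44h$$
*segments touch both.*

*Proof.* Assume the bound is positive, since otherwise the statement is trivial. Take a spanning tree of the cell adjacency graph, and choose two touched cells for each segment. For some $j\ge1$, at least $n/\lceil\log_2h\rceil$ of these pairs have tree distance in $[2^{j-1},2^j)$.

Select each tree edge independently with probability $p=2^{-j}$. The tree path of such a pair contains exactly one selected edge with probability at least $\frac12(1-p)^{1/p-1}>\frac16$. Fix an outcome in which this holds for $n'\ge n/(6\lceil\log_2h\rceil)$ segments. Label each of them by its selected edge and read the labels along $P$. Lemma 2 gives a subsequence $\sigma$, with letter set $E$, and a tree $F_2$ of disjoint links.

Deleting $E$ from the cell tree divides $Y$ into $|E|+1$ connected *regions*. Color them $0$ and $1$ so that each edge of $E$ joins different colors and $Z$ has color $0$. A segment of $\sigma$ touches both regions incident with its letter.

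For each region, join its incident letters by an abstract path of the region's color. These paths form a connected graph $F_1$ on $E$ with $2|E|-(|E|+1)$ edges, hence a tree. By (T2), color $F_2$ so that each color class of $F_1\cup F_2$ is a spanning tree.

Let $X_c$ contain the regions of color $c$ and, for each link of color $c$, the part of $P$ from its first segment through its second. The two sets are disjoint because the links are. Map each letter to its incident region of color $c$. An $F_1$-edge of color $c$ has both ends mapped to one region, and a link of color $c$ joins the two images inside $X_c$. So $X_c$ is connected.

Finally, add to $X_1$ the initial part of $P$ through the first segment of $\sigma$. At least $n'-42h-2|E|\ge n'-44h$ segments of $\sigma$ remain unused, and each touches both sets. ∎

### A.4 Few Disjoint Forks

A box $(\alpha,\beta)$ is a *fork* if $\alpha$ touches $\beta$ and each of them touches at least two windows of the opposite side.

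**Lemma 4.** *A frame of size at most $h$, where $h\ge\kappa$, has $O(h\log^3h)$ pairwise disjoint forks.*

*Proof.* Work in $\Gamma$, with $n$ disjoint forks $(\alpha_i,\beta_i)$.

*Step 1: choose levels.* Decompose $T_A$ and $T_B$ into heavy paths. The root alone has level zero. Every other vertex with children continues its path to a child whose subtree has the most leaves. A path's level is one more than that of the path it hangs from. Each tree has at most $h$ leaves, so levels are at most $1+\log_2h$. Each window lies in one path.

Keep $n_1\ge n/(1+\log_2h)^2$ forks whose paths $P_i\supseteq\alpha_i$ share a level $a$ and whose paths $Q_i\supseteq\beta_i$ share a level $a'$. Let $w(\cdot)$ count these forks on a path. By symmetry, at least half satisfy
$$w(Q_i)\le w(P_i).\tag{1}$$
Discard the others without changing $w$. Let $Z_A$ be the union of the paths of $T_A$ with level less than $a$. It is connected and touches the top vertex of every $P_i$.

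*Step 2: give the paths disjoint territories.* We construct disjoint subtrees of $T_B$, called *legs*, each touching an *owner* among the $P_i$, and a connected set $Z$, such that:

- $Z$ contains the rest of $\partial B$, touches every leg, and avoids $Z_A$ and the owners;
- at least $n_1/256$ forks have $\beta_i$ in a leg owned by $P_i$.

Along each path $Q$ of level $a'$, group the forks into maximal consecutive *runs* with the same $P_i$. A run is *large* if it has at least $w(Q)/64$ forks, and *small* otherwise.

Suppose large runs hold at least $n_1/4$ forks. Each $Q$ has at most 64 large runs. If it has any, make the subtree rooted at its top a leg, owned by the path of its largest run. Let $Z$ be the rest of $T_B$. Both requirements hold.

Otherwise, small runs hold at least $n_1/4$ forks. The *hull* of a run is the shortest subpath of $Q$ containing its $\beta_i$, extended to the bottom of $Q$ for the last run. Its *limb* is the hull together with the subtrees hanging from it off $Q$.

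*Donate* each distinct path $P_i$ independently with probability $1/2$. Choose a small run if its own path is not donated but the paths of its neighboring runs are. This has probability at least $1/8$. Fix an outcome whose chosen runs hold at least $n_1/32$ forks. No two chosen runs are consecutive.

Form a connected graph from $T_B$, the donated paths, and one contact between $\alpha_i$ and $\beta_i$ for each fork on a donated path. A chosen limb attaches to the rest of this graph only through the edge above its hull and possibly the edge below it. Remove the chosen limbs. Reconnect the resulting components by restoring the limbs of a spanning tree on them, rooted at the component containing the root of $T_B$.

Consider a nonroot component and the limb, on a path $Q$, joining it to its parent. The component contains the maximal part of $Q$ free of chosen hulls just above or below this limb. That part is not the initial part of $Q$, which belongs to the root component. It therefore contains a neighboring run, and the component contains that run's donated path $P$. By (1), the limb holds fewer than $w(Q)/64\le w(P)/64$ forks.

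Distinct components give distinct paths $P$, so restored limbs hold at most $n_1/64$ forks. The unrestored chosen limbs hold at least $n_1/64$. Make them the legs, owned by the paths of their runs, and let $Z$ be the reconnected set.

*Step 3: reroute.* Every leg touches $Z$ and the connected union of $Z_A$ with the owners. By (∗), there are at most $\kappa$ legs.

For each fork counted in Step 2, choose a neighbor $y_i$ of $\alpha_i$ in a $B$-window other than that of $\beta_i$. Absorb each leg into $Z$ independently with probability $1/2$. With probability at least $1/4$, the fork's leg survives and $y_i$ lies in that leg or in $Z$. Fix an outcome with at least $n_1/1024$ such forks.

For each owner $P$ with a surviving leg, let $Y_P$ be $Z$ together with its surviving legs. Its cells are $Z$ and the nonempty intersections of these legs with pieces of the frame. Each intersection is a subtree whose top is the top of its piece or of its leg. So the total number of cells, summed over owners, is at most $h+2\kappa\le3h$.

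Each remaining $\alpha_i\subseteq P$ touches two cells of $Y_P$. Apply Lemma 3 to every such owner, starting at its top. The sets $Y_P\cup P$ overlap only in $Z$. Hence the union of the resulting sets $X_0$, and the union of $Z_A$ with the sets $X_1$, are disjoint and connected. By (∗),
$$\kappa\ge\frac{n_1}{6144\lceil\log_2(3h)\rceil}-132h.$$
Thus $n=O(h\log^3h)$. ∎

For a frame $\mathcal F$ as in Lemma 4, let $\mathcal F^+$ be a refinement of size $O(h\log^3h)$ whose new marks hit all forks of $\mathcal F$. It exists by (T1). Call a window of $\mathcal F^+$ *pure* if it touches exactly one opposite window of $\mathcal F$.

**(P3)** Of any two touching opposite windows of $\mathcal F^+$, at least one is pure. Otherwise they would form an unhit fork of $\mathcal F$.

### A.5 Making Contacts Monotone

Orient two opposite windows. Contacts $xy,x'y'$ with $x<x'$ are *ascending* if $y<y'$ and *descending* if $y>y'$. A *twist* is a box containing a pair of each kind. This does not depend on the orientations.

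A *switch* is a box that, for some orientations, contains vertices $x_1<\dots<x_4$ and $y_1<\dots<y_4$ with contacts
$$x_1y_2,\quad x_2y_1,\quad x_3y_4,\quad x_4y_3.$$
Two disjoint twists between the same windows yield a switch. To see this, orient both windows so that the same twist comes first, and take a descending pair from each.

There are at most $\tau\le\kappa$ disjoint switches. Indeed, keep only $T_A$, $T_B$ and the four contacts of each switch. Contract the open intervals $(x_1,x_4)$ and $(y_1,y_4)$. The two resulting vertices both have neighborhood $\{x_1,x_4,y_1,y_4\}$, and the bond separates them.

By (T1), $\mathcal F_0$ has a refinement $\mathcal F_1$ of size $O(\kappa)$ without switches. By (P3), each twist of $\mathcal F_1^+$ uses a pure window. Two disjoint twists cannot use the same pure window, since they would yield a switch in $\mathcal F_1$. Applying (T1) again gives a frame $\mathcal F_2$ of size $O(\kappa\log^3\kappa)$ without twists.

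Now form $\mathcal F_2^+$; purity refers to this refinement from here on. For each pure $A$-window, mark its first and last neighbor in the opposite $\mathcal F_2$-window that it touches. The resulting frame $\mathcal F_3$ has size $O(\kappa\log^6\kappa)$. Its *followers* are:

- the pure $A$-windows;
- the $B$-windows of $\mathcal F_3$ that lie in a pure window and touch no pure $A$-window.

A follower can touch only one opposite $\mathcal F_2$-window, its *leader*.

**(P4)** Of any two touching opposite windows of $\mathcal F_3$, exactly one is a follower.

By definition, at most one is. Suppose a contact $xy$ joins a nonpure $A$-window $I$ to a $B$-window $J$. By (P3), $J$ lies in a pure window. If $J$ also touched a pure $A$-window $I'$, then $I$ and $I'$ would lie in the same $\mathcal F_2$-window. The two marked extreme neighbors of $I'$ would lie on opposite sides of $J$. Since $I'$ lies entirely on one side of $x$, their contacts with $I'$, together with $xy$, would form a twist of $\mathcal F_2$. So $J$ is a follower, proving (P4).

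### A.6 Decoding

**Lemma 5.** *The windows of $\mathcal F_3$ are the only system of disjoint paths in $H$ that avoids the marks and has the same pairs of endpoints.*

*Proof.* Orient the windows of $\mathcal F_2$ arbitrarily, and let nonfollowers inherit these orientations. As $\mathcal F_2$ has no twist, each follower can be oriented to have no descending pair with its leader.

Take another such system. A vertex of a window is *settled* if the corresponding path agrees with the window from its start through that vertex. A window with an unsettled vertex is *incomplete*, and its last settled vertex is its *front*. By (P1) and disjointness, the other path leaves the front along a contact to an unmarked, unsettled vertex.

If any window is incomplete, (P4) gives an incomplete nonfollower. Choose an $\mathcal F_2$-window $\hat J$ containing one, and let $y$ be the front of the first incomplete nonfollower in $\hat J$. It has a contact to an unsettled vertex $x'$ of a follower $I$, whose leader is $\hat J$.

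The front $x<x'$ of $I$ has a contact to an unsettled vertex $y'$. By (P4), $y'$ lies in a nonfollower inside $\hat J$, so $y'>y$. Then $xy'$ and $x'y$ are descending, a contradiction. ∎

Encode $(A,B)$ by listing, for each piece of $\mathcal F_3$, its side, its endpoints, and whether it is a mark. There are $N^{O(\kappa\log^6\kappa)}$ possible codes.

Suppose $(A',B')$ has the same code. Lift its windows to $U$ by (P2), then suppress the vertices interior to the first bond. This gives disjoint paths in the first bond's graph $H$, avoiding the marks and having the prescribed endpoints. By Lemma 5, they are the first bond's windows. Hence $\partial A\subseteq A'$ and $\partial B\subseteq B'$.

By symmetry, the two bonds have the same contacts, with the same sides. Since $U$ is connected, the bonds coincide. This proves Theorem 1. ∎

### A.7 Proof of Corollary 3

The upper-bound proof used $\kappa$ only in (∗) and to bound the number of disjoint switches of $\mathcal F_0$. Without a $K_{2,k}$ minor, $\mathcal F_0$ has $O(k)$ windows.

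Suppose $k^2$ disjoint switches lie between the same two windows. By the Erdős–Szekeres theorem, $k$ of them occur in the same order on both, after possibly reversing one window. Every switch is a twist, so each contains a descending pair. Cut both windows between the ends of each such pair and contract the resulting intervals. This gives a $\mathrm{CL}_k$ minor, a contradiction.

There are therefore $O(k^4)$ disjoint switches, and the proof applies with $\kappa=O(k^4)$. ∎

## B Proof of Theorem 2

**Counting Hypotheses.** Given a partition into connected sets, take a spanning tree on its parts. Each tree edge defines a bond, and the partition is the common refinement of these bonds. Hence
$$|\mathcal H|\le b(U)^g(3T)^{gd}.$$

**Estimation.** Since $|\ell_t'|\le1$ and $\ell_t''\ge m_\mu$, the function $\exp(-m_\mu\ell_t)$ is concave. By Jensen's inequality, the total loss of the predictions $x_t^\top\hat\theta_t$ exceeds that of any $f\in\mathcal H$ by at most $\ln|\mathcal H|/m_\mu$. Some $f$ has total loss within $1$ of that of the true weights.

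Put $\Delta_t=\theta_{n_t}-\hat\theta_t$. Given the past and $x_t$, the expected excess loss over the true weight is at least $\frac{m_\mu}{2}(x_t^\top\Delta_t)^2$. As $m_\mu\le1$,
$$\mathbb E\sum_t(x_t^\top\Delta_t)^2\le2\Lambda/m_\mu^2.\tag{2}$$

**Selection.** Write $V=V_{\nu_t}$, which is invertible on the feature span. Differentiating the objective toward the point mass at any $S$ gives
$$R(S,\hat\theta_t)+\eta\sum_{m\in S}\|x_m\|_{V^{-1}}^2\le\mathbb E_{S'\sim\nu_t}R(S',\hat\theta_t)+\eta d.\tag{3}$$
Also, by Cauchy–Schwarz and AM–GM,
$$|R(S,\theta_{n_t})-R(S,\hat\theta_t)|\le L\sum_{m\in S}|x_m^\top\Delta_t|\le\eta\sum_{m\in S}\|x_m\|_{V^{-1}}^2+\frac{KL^2}{4\eta}\|\Delta_t\|_V^2.\tag{4}$$

Apply (3) and (4) to the optimal list. Then average (4) over $\nu_t$, using $\mathbb E\sum_{m\in S}\|x_m\|_{V^{-1}}^2\le d$. The conditional regret in round $t$ is at most
$$2\eta d+\frac{KL^2}{2\eta}\|\Delta_t\|_V^2.$$
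The first model is uniform in $S_t$, so $\|\Delta_t\|_V^2=K\,\mathbb E_t(x_t^\top\Delta_t)^2$. By (2),
$$Reg(T)\le2\eta dT+\frac{K^2L^2\Lambda}{\eta m_\mu^2}=\frac{KL}{m_\mu}\sqrt{8dT\Lambda}.$$
Theorem 1 and the trivial bound $Reg(T)\le T$ give both stated upper bounds.

**Lower Bound.** Take $k=\min\{\tau,T\}$ cameras from Lemma 1 and present them cyclically. Each appears at most $2T/k$ times. Use $K$ models with feature $e_1$ and $K$ with feature $-e_1$. For each $s\in\{\pm1\}^k$, choose a bond realizing $s$ and give its sides the weights $\pm\varepsilon e_1$, where $\varepsilon\le1/2$.

All success probabilities lie in $[m_\mu/2,1-m_\mu/2]$. A list whose first model has the wrong sign therefore loses at least $c_1\varepsilon$, where $c_1=2m_\mu(m_\mu/2)^{K-1}$.

Flipping $s_i$ changes the feedback distribution only in rounds of camera $i$, each of which reveals at most $K$ outcomes. By the chain rule, the KL divergence between the two histories is at most $c_2\varepsilon^2T/k$, with $c_2$ depending only on $K$ and $\mu$. Choose $\varepsilon=c_3\sqrt{k/T}\le1/2$ so that this is at most $1/2$.

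By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $s$, the first model in each round thus has the wrong sign with probability at least $1/4$. Some $s$ consequently forces regret at least
$$c_1\varepsilon T/4=\Omega(\sqrt{kT})=\Omega(\min\{T,\sqrt{\tau T}\}).\qquad∎$$
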